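\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\MV}{\mathcal{M}_V}
\newcommand{\PV}{\mathcal{P}_V}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\title{Lower bounds on the rate of forgetting for nonlinear filters with Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
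\citet{GW} proved that the filter of a nonlinear state-space model with Gaussian noise forgets its initial distribution exponentially fast in $V$-norm. Their assumptions are an inward drift that tends to infinity, uniformly elliptic signal noise, an observation function of at most exponential growth, and stationary observations generated by the model. Under the same assumptions we determine exactly when the exponential order can be improved. If every finite product of the unnormalised filter kernels has at most one nonzero eigenvalue, then initial distributions with an exponential moment are forgotten superexponentially. In every other case, for an open dense set of pairs of such distributions, the distance between the filters almost surely decays at a finite exponential rate, which is the same in $V$-norm and in total variation. The lower bound is not quantitative. It comes from a general theorem on products of compact operators that depend holomorphically, with at most Gaussian growth, on data containing Gaussian noise.

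\textit{Keywords:} Nonlinear filtering, $V$-norm, Lyapunov exponents, compact operators, subharmonic functions
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\X=\R^{d_x}$ and consider the hidden Markov model
\begin{equation}\label{eq:model}
X_{n+1}=a(X_n)+\Sigma(X_n)U_n,\qquad Y_n=h(X_n)+\beta W_n,\qquad n\geq0,
\end{equation}
where $X_n\in\X$, $Y_n\in\R^{d_y}$, $\beta>0$, and the $U_n$, $W_n$ are standard Gaussian vectors, independent of each other and of $X_0$. Write $f$ for the transition kernel of the signal $X$, and put
\[
g(x,y):=\exp\big(-|y-h(x)|^2/2\beta^2\big),\qquad Q^y(x,\dd x'):=g(x,y)f(x,\dd x').
\]
The \emph{filter} started from a probability measure $\lambda$ is the probability measure
\[
\Pi_n^\lambda(\dd x)\;\propto\; g(x,Y_n)\,\lambda Q^{Y_0}\cdots Q^{Y_{n-1}}(\dd x).
\]
We work under the conditions of \citet[Section 3.1]{GW}, whose $x+b(x)$ is our $a(x)$.
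\begin{enumerate}[label=$(E_{\arabic*})$]
\item\label{E1} $a$ is measurable and locally bounded, and $|a(x)|-|x|\to-\infty$ as $|x|\to\infty$.
\item\label{E2} $\Sigma$ is continuous, and the eigenvalues of $\Sigma\Sigma^T$ are bounded away from $0$ and $\infty$.
\item\label{E3} $h$ is measurable, and $|h(x)|\leq Ce^{C|x|}$ for some constant $C$.
\end{enumerate}
The signal then has a unique invariant distribution $\pi$. We let $\P$ be the law of \eqref{eq:model} with $X_0\sim\pi$, under which $Y$ is stationary, ergodic and square integrable.

Fix $c>0$ and set $V(x)=e^{c|x|}$. For a complex measure $\mu$ let $\|\mu\|_V:=|\mu|(V)$ and $\|\mu\|_{\tv}:=|\mu|(\X)$. Let $\MV$ be the Banach space of complex measures with finite $V$-norm, and $\PV$ the set of probability measures in it. Extending a total variation result of \citet{DFMP}, \citet[Proposition 3]{GW} showed that there is a $\rho<1$ such that
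\begin{equation}\label{eq:GW}
\rho^{-n}\|\Pi_n^\lambda-\Pi_n^{\tilde\lambda}\|_V\to0,\quad\P\text{-a.s.},\qquad\text{for all }\lambda,\tilde\lambda\in\PV .
\end{equation}

This article asks how far \eqref{eq:GW} can be improved. Can $\rho$ be taken arbitrarily small? And does the best rate deteriorate as $c$ increases and more test functions are admitted?

When the state space is finite, the rate of forgetting is governed by the gap between the two leading Lyapunov exponents of a product of random matrices. This gives access to lower bounds as well as upper bounds; see \citet{AZ} and \citet{CL}. For linear Gaussian models the rate can be read from the Kalman recursion. We know of no lower bound that covers the class \ref{E1}--\ref{E3}. The difficulty is that the kernels $Q^y$ are compact operators on an infinite-dimensional space. They have no bounded inverse, so no estimate for a single step limits the contraction, and the difference of two filters could move into ever more strongly damped directions. Products of compact operators can indeed have all their Lyapunov exponents after the first equal to $-\infty$ \citep{GTQ}.

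We show that for \eqref{eq:model} there is only one obstruction to a lower bound, and that it is algebraic. Suppose that a single finite product $Q^{y_1}\cdots Q^{y_r}$ has two nonzero eigenvalues. Then, under \ref{E1}--\ref{E3} and for $(\lambda,\tilde\lambda)$ in an open dense subset of $\PV\times\PV$,
\[
-\infty<\lim_{n\to\infty}\frac1n\log\|\Pi_n^\lambda-\Pi_n^{\tilde\lambda}\|_{\tv}=\lim_{n\to\infty}\frac1n\log\|\Pi_n^\lambda-\Pi_n^{\tilde\lambda}\|_V<0,\quad\P\text{-a.s.}
\]
If no such product exists, then \eqref{eq:GW} holds for every $\rho>0$. The first case occurs, whatever $h$ and $\beta$, when for instance $\Sigma$ is the identity, $a$ is not constant, $a(x)-x$ is $1$-Lipschitz and $|x|-|a(x)|$ grows at least logarithmically.

Section \ref{sec:general} places the problem in a general setting of holomorphic families of compact operators, states the results and compares them with earlier work. Section \ref{sec:discussion} gives a criterion for the first case, and two examples in which the filter and the signal forget at different orders. Section \ref{sec:proofs} contains the proofs of the main results.

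\section{Compact operators in a Gaussian environment}\label{sec:general}

\subsection{Definitions and assumptions}

Let $\B$ be a complex Banach space and let $A(y)$, $y\in\C^d$, be bounded operators on it. A \emph{word} of length $L\geq0$ is an element $y=(y_1,\dots,y_L)$ of $(\C^d)^L$. It is \emph{real} if all its entries are real. We write $|y|$ for its Euclidean norm and $A(y):=A(y_L)\cdots A(y_1)$, the empty word giving the identity. For a sequence $(y_k)$ we put $y_{0:n-1}:=(y_0,\dots,y_{n-1})$. Let $(m_k)_{k\geq0}$ be a deterministic sequence in $\R^d$. Our assumptions are as follows.
\begin{enumerate}[label=$(B_{\arabic*})$]
\item\label{B1} Each $A(y)$ is compact, $y\mapsto A(y)$ is holomorphic on $\C^d$ in operator norm, and $\|A(y)\|\leq\exp[\kappa(1+|y|^2)]$ for some $\kappa\geq1$.
\item\label{B2} For some constant $K>0$, the integers
\[
R_t:=\min\Big\{R\geq1:\ \sum_{k=t}^{t+L-1}|m_k|^2\leq KL\text{ for all }L\geq R\Big\}
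\]
are finite and satisfy $\sum_{t<n}R_t^3=O(n)$.
\end{enumerate}
Every bounded sequence satisfies \ref{B2}. Throughout, $\log0=-\infty$, and $C$ denotes a finite constant which may change from line to line.

The proof of the lower bound moves the data by elementary random steps.

\begin{defn}
A \emph{split} of $y\in\C^N$ of size at most $r$ is a random point $y+\xi D$. Here $D\in\C^N$ is deterministic with $|D|\leq r$, and $\xi$ is a complex random variable with finitely many values such that
\begin{equation}\label{eq:xi}
|\xi|\leq1,\qquad\E\xi=\E\xi^2=0.
\end{equation}
The split \emph{acts on} a set of coordinates if $D$ vanishes outside that set.
\end{defn}

\subsection{Filters as an instance of the general setup}\label{sec:instance}

Under \ref{E1}--\ref{E2} one has $fV(x)\leq CV(x)\exp[c(|a(x)|-|x|)]$; see \citet[Remark 1]{GW}. Hence
\begin{equation}\label{eq:drift}
fV/V\text{ is bounded, and tends to $0$ at infinity.}
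\end{equation}
For $\mu,\mu'\in\MV$ let $\mu\wedge\mu':=\mu\otimes\mu'-\mu'\otimes\mu$. For a measure $w$ on $\X^2$ we write $\|w\|_V:=|w|(V\otimes V)$. Let $\B_1:=\MV$, let $\B_2$ be the closed linear span of the measures $\mu\wedge\mu'$, and define
\[
A_1(y)\mu:=\mu Q^y,\qquad A_2(y)w:=w(Q^y\otimes Q^y).
\]
For complex $y$ we use the extension $g(x,y)=\exp[-\sum_k(y_k-h_k(x))^2/2\beta^2]$. Note that $A_2(y)(\mu\wedge\mu')=A_1(y)\mu\wedge A_1(y)\mu'$.

\begin{defn}
The model \eqref{eq:model} is \emph{degenerate} if, for every nonempty real word $u$, the operator $A_1(u)$ has at most one nonzero eigenvalue, counted with algebraic multiplicity.
\end{defn}

\begin{lemma}\label{lem:instance}
Assume \ref{E1}--\ref{E3}. Then $A_1$ and $A_2$ satisfy \ref{B1}. The model is degenerate if and only if $A_2(u)$ has spectral radius zero for every nonempty real word $u$.
\end{lemma}

\begin{proof}
A nondegenerate Gaussian law depends continuously in $V$-norm on its mean and covariance. Together with \eqref{eq:drift}, this shows that $\{f(x,\cdot)/V(x):x\in\X\}$ is precompact in $\MV$. The map $\mu\mapsto\mu f$ sends the unit ball into the closed absolutely convex hull of this set, so it is compact. The same argument applies to $f\otimes f$. Since $|g(x,y)|\leq\exp(|\im y|^2/2\beta^2)$ uniformly in $x$, Cauchy's estimates show that $y\mapsto g(\cdot,y)$ is holomorphic in the supremum norm. This proves \ref{B1}.

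Let $T=A_1(u)$. If $T$ has at least two nonzero eigenvalues, it has an invariant plane on which its determinant is nonzero. For a basis $\mu,\mu'$ of that plane, $\mu\wedge\mu'$ is an eigenvector of $A_2(u)$ with this determinant as eigenvalue.

Otherwise the Riesz decomposition gives $T^k=T_1^k+T_0^k$ for $k\geq1$, where $T_1$ has rank at most one and $\|T_0^k\|^{1/k}\to0$. As $T_1^k\delta_x\wedge T_1^k\delta_{x'}=0$,
\[
\|T^k\delta_x\wedge T^k\delta_{x'}\|_V\leq2\big(\|T^k\|+\|T_1^k\|\big)\|T_0^k\|\,V(x)V(x').
\]
Every $w\in\B_2$ is antisymmetric, so $A_2(u)^kw=\frac12\int T^k\delta_x\wedge T^k\delta_{x'}\,w(\dd x,\dd x')$. Hence $\|A_2(u)^k\|^{1/k}\to0$.
\end{proof}

The use of a drift condition such as \eqref{eq:drift} to obtain compactness is familiar for time-homogeneous Feynman--Kac kernels; see \citet{FRS}.

\subsection{Statements of the main results}

\begin{thm}\label{thm:abstract}
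Assume \ref{B1}.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\ell A(u)=\theta\ell$ for a nonempty real word $u$, a number $\theta\neq0$ and a functional $\ell\in\B^*$. Let $Y_k=m_k+W_k$, where $(m_k)$ satisfies \ref{B2} and the $W_k$ are independent standard Gaussian vectors in $\R^d$. Then for every $w\in\B$ with $\ell w\neq0$,
\[
\limsup_{n\to\infty}\frac1n\log\|A(Y_{0:n-1})w\|>-\infty\quad\text{a.s.}
\]
\item Suppose that $A(u)$ has spectral radius zero for every nonempty real word $u$. Then $n^{-1}\log\|A(y_{0:n-1})\|\to-\infty$ for every real sequence with $\sum_{k<n}|y_k|^2=O(n)$.
\end{enumerate}
\end{thm}

The adjoint of a compact operator with positive spectral radius has a nonzero eigenvalue. So if (b) does not apply, then (a) applies with some $\ell\neq0$. For filters we obtain the following dichotomy.

\begin{thm}\label{thm:filter}
Assume \ref{E1}--\ref{E3}, and let $V(x)=e^{c|x|}$ with $c>0$. For all $\lambda,\tilde\lambda\in\PV$, $\P$-a.s., the limits
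\[
\Gamma(\lambda,\tilde\lambda):=\lim_{n\to\infty}\frac1n\log\|\Pi_n^\lambda-\Pi_n^{\tilde\lambda}\|_{\tv}=\lim_{n\to\infty}\frac1n\log\|\Pi_n^\lambda-\Pi_n^{\tilde\lambda}\|_V
\]
exist in $[-\infty,0)$ and coincide.
\begin{enumerate}[label=(\alph*)]
\item If the model is not degenerate, there is a deterministic open dense set $\mathcal{O}\subset\PV\times\PV$ such that $\Gamma(\lambda,\tilde\lambda)>-\infty$, $\P$-a.s., for every $(\lambda,\tilde\lambda)\in\mathcal{O}$.
\item If the model is degenerate, then $\Gamma(\lambda,\tilde\lambda)=-\infty$, $\P$-a.s., for all $\lambda,\tilde\lambda\in\PV$.
\end{enumerate}
\end{thm}

The inequality $\Gamma<0$ is \eqref{eq:GW}, which we quote and do not reprove. By the theorem, $\rho$ in \eqref{eq:GW} can be taken arbitrarily small if and only if the model is degenerate. Degeneracy does not depend on $c$, because $\mathcal{O}$ contains compactly supported pairs and their exponent in total variation does not involve $c$. In general one cannot take all distinct pairs in (a): if $a$ and $\Sigma$ agree at $x$ and $x'$, the filters started from $\delta_x$ and $\delta_{x'}$ coincide after one step.

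Theorem \ref{thm:abstract}(a) rests on two propositions. The first compares an entire function at a real Gaussian point with the same function at a complex point which we are allowed to steer. Its constants do not depend on the dimension.

\begin{prop}\label{prop:compare}
There is an absolute constant $C_0$ with the following property. Let $F$ be entire on $\C^N$ with $\log|F(z)|\leq b_0+\kappa|z|^2$, where $\kappa>0$. Let $m\in\R^N$, let $G$ be a standard Gaussian vector in $\R^N$, and let $\varepsilon$ be a vector of $N$ independent fair signs. Partition the coordinates into blocks $I_1,\dots,I_J$, and let $r_1,\dots,r_J\geq1$. Starting from $m+\varepsilon$, apply for $j=1,\dots,J$ in turn three splits of size at most $r_j$ acting on $I_j$. Each split may be chosen as a function of $\varepsilon$ and of the outcomes of the earlier splits. Then the resulting point $y^*$ satisfies
\[
\E\log|F(m+G)|\geq9\,\E\log|F(y^*)|-8b_0-8\kappa|m|^2-C_0\kappa\sum_{j=1}^J|I_j|\,r_j^{9/4}.
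\]
\end{prop}

The second shows that three splits per block are enough to keep a vector away from the strongly damped directions, for every outcome. It is stated under a normalisation to which the general case will be reduced.
\begin{enumerate}[label=$(B_{\arabic*})$,start=3]
\item\label{B3} There is $\ell\in\B^*$ with $\|\ell\|=1$ and $\ell A(0)=\ell$, such that for every $v\neq0$ some word $y$ has $\ell A(y)v\neq0$. Here $0$ is the word of length one.
\end{enumerate}
For $v\neq0$ put $\Delta(v):=\log(\|v\|/|\ell v|)\in[0,\infty]$, and let $\Delta(0):=\infty$.

\begin{prop}\label{prop:steer}
Assume \ref{B1} and \ref{B3}, and let $K>0$. There are positive constants $C_1,C_2,L_*$ with the following property. Let $L\geq L_*$ be divisible by $4$, let $y$ be a word of length $L$ with $|y|^2\leq KL$, and let $\Delta(v)\leq2C_1L$. Then three successive splits of size at most $16\sqrt{KL}$, each chosen as a function of the earlier outcomes, lead from $y$ to a random word all of whose values $y^*$ satisfy
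\[
\Delta\big(A(y^*)v\big)\leq C_1L,\qquad\|A(y^*)v\|\geq e^{-C_2L}\|v\|.
\]
\end{prop}

\subsubsection*{Comparison with \citet{GW} and \citet{AZ}}

The estimates of \citet{GW} and \citet{DFMP} are upper bounds obtained from local Doeblin sets, and the constant $\rho$ in \eqref{eq:GW} is allowed to depend on $c$. Theorem \ref{thm:filter} uses the same hypotheses on \eqref{eq:model}. It supplies a lower bound of the same order whenever one exists, and shows that unbounded test functions do not change the exponent of any pair in $\PV\times\PV$. Their general theorems also allow arbitrary stationary ergodic data, subject to integrability conditions. No lower bound holds in that generality; see Proposition \ref{prop:examples}(b).

We take the reduction of filter stability to the growth of $\lambda\wedge\tilde\lambda$ from \citet{AZ}. For invertible matrices whose norms and inverse norms are log-integrable, the corresponding exponent is automatically finite. Here its finiteness is the main issue. That Lyapunov exponents of regularising evolutions need not depend on the norm is known from \citet{BP}. In our setting this has a short direct proof, given in Lemma \ref{lem:norms}.

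\subsubsection*{Comparison with other lower bounds on Lyapunov exponents}

The closest results we know in infinite dimensions are those of \citet{HR} and \citet{HPRY}, who exclude superexponential decay for certain linear parabolic equations with random coefficients. They show that noise which is nondegenerate at high frequencies moves energy back to low frequencies. Proposition \ref{prop:steer} serves a similar purpose. However, the noise in Theorem \ref{thm:abstract} has fixed finite dimension at each step, and no nondegeneracy of its action is assumed. On the other hand, the bound of \citet{HPRY} is quantitative and ours is not.

Bounding Lyapunov exponents from below by subharmonicity goes back to \citet{Herman}. For real Gaussian data, holomorphy and growth alone are not enough. The polynomial $F_n(y)=(1-n^{-1}\sum_{k\leq n}y_k^2)^n$ has $F_n(0)=1$ and $|F_n(y)|\leq e^{|y|^2}$, yet Jensen's inequality gives $\E\log|F_n(G)|\leq-\frac n2\log\frac n2$. This is why splits must preserve the first two holomorphic moments, and why Proposition \ref{prop:steer} is needed. The proof of Proposition \ref{prop:compare} uses two further classical devices: Lindeberg's replacement scheme, and the rotation of two independent Gaussian vectors as in the Maurey--Pisier argument \citep{Pisier}. We run the rotation at complex times and with random speeds.

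\section{Discussion}\label{sec:discussion}

We first give a condition on the signal which makes the model nondegenerate however it is observed. We then show that, in general, the order at which the signal forgets does not determine the order at which the filter forgets.

\subsection{Signals with a monotone mean}

\begin{prop}\label{prop:monotone}
Assume \ref{E1}--\ref{E3}, with $\Sigma$ constant and $|a(x)|\leq|x|-\kappa_0\log|x|$ for some $\kappa_0>0$ and all large $|x|$. Suppose that
\[
q(x,x'):=(x-x')^T(\Sigma\Sigma^T)^{-1}\big(a(x)-a(x')\big)
\]
does not change sign and is not zero almost everywhere. Then the model is not degenerate, so Theorem \ref{thm:filter}(a) applies.
\end{prop}

If $\Sigma$ is the identity and $a(x)-x$ is $1$-Lipschitz, then $q(x,x')\geq\frac12|a(x)-a(x')|^2$, so the condition on $q$ holds unless $a$ is constant. The proposition also covers the scalar autoregression $a(x)=\alpha x$, $0<|\alpha|<1$, observed through any $h$ satisfying \ref{E3}.

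\begin{proof}
Write $g=g(\cdot,0)$, let $f(x,x')$ be the transition density, and let $\phi$ be the density of $\mathcal{N}(0,\Sigma\Sigma^T/2)$. Choose $c'>c$ with $2c'\kappa_0>3d_x$. Set $V_1(x)=e^{c'|x|}$, $V_2(x)=(1+|x|)^{d_x}V_1(x)$ and $\mathcal{H}_j=L^2(V_j^2\,\dd x)$. By the Cauchy--Schwarz inequality, densities in $\mathcal{H}_1$ define elements of $\MV$. On them $A_1(0)$ acts as $T=T_2T_1$, where
\[
T_1p(z)=\int p(x)g(x)\phi(z-a(x))\,\dd x,\qquad T_2p(x')=\int p(z)\phi(x'-z)\,\dd z.
\]
Both weights are submultiplicative. The squared Hilbert--Schmidt norms of $T_1:\mathcal{H}_1\to\mathcal{H}_2$ and $T_2:\mathcal{H}_2\to\mathcal{H}_1$ are therefore at most
\[
C\int\frac{V_2(a(x))^2}{V_1(x)^2}\,\dd x\leq C\int(1+|x|)^{2d_x-2c'\kappa_0}\,\dd x\qquad\text{and}\qquad C\int(1+|z|)^{-2d_x}\,\dd z,
\]
which are finite. Thus $T$ is of trace class on $\mathcal{H}_1$. The formula for the trace of a product of two Hilbert--Schmidt kernels gives
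\[
(\tr T)^2-\tr T^2=\iint g(x)g(x')\big[f(x,x)f(x',x')-f(x,x')f(x',x)\big]\,\dd x\,\dd x'.
\]
The bracket equals $f(x,x')f(x',x)(e^{q(x,x')}-1)$, so the integral is nonzero. By Lidskii's theorem, the trace of a trace class operator is the sum of its eigenvalues \citep[Chapter 3]{Simon}. The left side is thus $2\sum_{j<k}\theta_j\theta_k$, where $\theta_j$ are the eigenvalues of $T$. Hence at least two of them are nonzero, and the same holds for $A_1(0)$.
\end{proof}

\subsection{Filters and signals that forget at different orders}

\begin{prop}\label{prop:examples}
Let $d_x=2$ and $d_y=1$, let $\Sigma$ be the identity, and write $x=(x^1,x^2)$. Both of the following models satisfy \ref{E1}--\ref{E3}.
\begin{enumerate}[label=(\alph*)]
\item Let $a(x)=\frac14(2x^1-x^2)(1,1)$, $h(x)=x^1$ and $\beta=1$. The kernel $f$ has the eigenvalue $1/4$, but $\Pi_2^\lambda$ does not depend on $\lambda$. In particular the model is degenerate.
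\item Let $a(x)=(0,x^1/2)$, $h(x)=\sgn(x^1x^2)$ and $\beta>0$. Then $X_2$ is independent of $X_0$, but the model is not degenerate. However, if the filter is run on data with $Y_k=0$ for some $k\geq1$, then $\Pi_{k+1}^\lambda$ does not depend on $\lambda$.
\end{enumerate}
\end{prop}

\begin{proof}
In both cases $a$ is a linear strict contraction, so \ref{E1}--\ref{E3} hold.

(a) The function $s(x)=2x^1-x^2$ satisfies $fs=s/4$. Moreover,
\[
Y_1=\tfrac14s(X_0)+(U_0^1+W_1),\qquad s(X_1)=Y_1+(U_0^1-U_0^2-W_1).
\]
The two Gaussian variables in parentheses are uncorrelated. So for any initial law, $s(X_1)$ has conditional law $\mathcal{N}(Y_1,3)$ given $(Y_0,Y_1)$. Since $f(x,\cdot)$ depends only on $s(x)$, the filter $\Pi_2^\lambda$ does not depend on $\lambda$. Degeneracy follows from Theorem \ref{thm:filter}(a).

(b) We have $X_2=(U_1^1,U_0^1/2+U_1^2)$. Fix a real $y\neq0$ and put $t=y/\beta^2$. Then $g:=g(\cdot,y)$ equals $C_y(\cosh t+h\sinh t)$ almost everywhere, with $C_y>0$. Let $\varphi(x):=\E\sgn(x^1/2+U_0^2)$, which is odd in $x^1$ and has the sign of $x^1$. Direct integration gives
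\[
f(g)=C_y\cosh t,\qquad f(g\varphi)=C_y\sinh t\;\E|\varphi(U_0)|\;\varphi .
\]
So $g$ and $g\varphi$ are bounded eigenfunctions of $Q^y$ with distinct nonzero eigenvalues. They are eigenvectors of the adjoint of the compact operator $A_1(y)$, and the model is not degenerate.

Finally, $g(\cdot,0)$ is constant almost everywhere. If $Y_k=0$ with $k\geq1$, the coordinate $x^1$ is therefore standard Gaussian under $\Pi_k^\lambda$. The last claim follows because $f(x,\cdot)$ depends only on $x^1$.
\end{proof}

In (b), conditioning on the observations turns a signal that forgets in two steps into a filter that forgets only exponentially. If each observation is independently replaced by $0$ with a positive probability, however small, the same filter forgets in finite time. So the hypothesis of Gaussian noise in the data cannot simply be dropped.

\subsection{Concluding remarks}

The proof of Theorem \ref{thm:filter} shows that the prediction filters $\Pi_{n-1}^\lambda f$ have the same exponent $\Gamma$. The existence of $\Gamma$ and parts (a) and (b) also hold, with the same proof, for some misspecified data. It is enough that $Y$ be stationary, ergodic and square integrable, and of the form $Y_k=\beta'(m_k+W_k)$, where $\beta'>0$ and $(m_k)$ is independent of $(W_k)$ and satisfies \ref{B2} almost surely.

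Two questions remain open. Our bound involves the constant $L_*$, which comes from a compactness argument, and we have no explicit estimate of $\Gamma$ in terms of $a$, $\Sigma$, $h$ and $\beta$. Nor have we shown that $\Gamma$ is deterministic and constant on $\mathcal{O}$.

\section{Proofs and auxiliary results}\label{sec:proofs}

\subsection{Preliminaries}

Let $\mathcal{E}_N$ be the set of entire functions $F$ on $\C^N$ such that $\log|F(z)|\leq C(1+|z|^2)$ for some $C$. If $\eta$ is a square integrable random vector in $\C^N$ and $F\in\mathcal{E}_N$, then $\E\log|F(\eta)|$ is well defined in $[-\infty,\infty)$. For two such vectors write
\[
\eta\succeq\eta'\quad\text{if}\quad\E\log|F(\eta)|\geq\E\log|F(\eta')|\text{ for all }F\in\mathcal{E}_N.
\]
This relation is transitive, depends only on the two laws, and is preserved by complex affine maps. If it holds conditionally on some random variable, then it holds unconditionally. In particular, an independent square integrable vector may be added to both sides. If $\eta$ is \emph{circular}, meaning that $e^{\ii t}\eta$ has the law of $\eta$ for all real $t$, then $\eta\succeq0$ by the sub-mean value inequality.

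A \emph{standard complex Gaussian} vector is $Z=G+\ii G'$, where $G,G'$ are independent standard real Gaussian vectors. A \emph{heavy} vector is
\[
H=\sigma\sqrt S\,Z,\qquad\P(S>s)=s^{-5/4}\quad(s\geq1),
\]
where the scalar $S$ is independent of $Z$, and $\sigma$ is the constant of the next lemma. Note that $\E S^{9/8}<\infty$, so $\E|H|^{9/4}<\infty$.

\begin{lemma}\label{lem:scalar}
There is an absolute constant $\sigma\geq3$ such that a heavy scalar $H$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $H\succeq\xi$ for every $\xi$ satisfying \eqref{eq:xi}.
\item $G+H\succeq\varepsilon$, where $G$ is a standard real Gaussian variable independent of $H$, and $\varepsilon$ is a fair sign.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\eta,\eta')$ be either of the two pairs. Then $\E\eta=\E\eta'$ and $\E\eta^2=\E\eta'^2$. We first show that it suffices to prove
\begin{equation}\label{eq:potential}
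\E\log|\eta-\alpha|\geq\E\log|\eta'-\alpha|\qquad\text{for all }\alpha\in\C.
\end{equation}
Let $E_2(z)=(1-z)e^{z+z^2/2}$. We have $\big|\log|E_2(z)|\big|\leq|z|^3$ for $|z|\leq1/2$, and $\log|E_2(z)|\leq C|z|^{9/4}$ for all $z$. A nonzero $F\in\mathcal{E}_1$ has order at most two. By Hadamard's factorisation theorem,
\[
F(z)=z^ke^{P(z)}\prod_jE_2(z/\alpha_j),\qquad\deg P\leq2,\qquad\sum_j|\alpha_j|^{-9/4}<\infty.
\]
Tonelli's theorem, applied to the nonnegative terms $C|z/\alpha_j|^{9/4}-\log|E_2(z/\alpha_j)|$, allows us to take the expectation of $\log|F|$ factor by factor. The polynomial terms have the same expectation under $\eta$ and $\eta'$, and \eqref{eq:potential} compares the other terms.

For $\varrho\geq0$, the mean of $\log|z+\varrho e^{\ii t}|$ over $t$ is $\log\max(|z|,\varrho)$. Hence for $z\neq0$,
\[
\E\log|z+H|=\log|z|+\psi(|z|),\qquad\psi(r):=\E\log^+(|H|/r).
\]
Since $S\geq1$ and $\E\log|Z|>0$, we have $\psi(r)\geq\log(\sigma/r)$. Also
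\[
\psi(r)\geq\P(|H|\geq er)\geq\P(|Z|\geq e)\min\{1,(\sigma/r)^{5/2}\}.
\]
Let $M\geq4$. The first bound gives $\psi(r)\geq M$ for $r\leq\sigma e^{-M}$. The second gives $\psi(r)\geq\P(|Z|\geq e)(\sigma e^{-M}/r)^3$ for larger $r$. So if $\sigma$ is large enough in terms of $M$,
\begin{equation}\label{eq:psi}
\psi(r)\geq M(1+r)^{-3}\qquad\text{for all }r>0.
\end{equation}

(a) If $|\alpha|\leq2$, then $\E\log|H-\alpha|\geq\E\log|H|\geq\log3\geq\E\log|\xi-\alpha|$. If $|\alpha|>2$, then by \eqref{eq:xi} and \eqref{eq:psi},
\[
\E\log|\xi-\alpha|-\log|\alpha|=\E\log|E_2(\xi/\alpha)|\leq|\alpha|^{-3}\leq\psi(|\alpha|).
\]

(b) By \eqref{eq:psi} and $\P(|G|\leq1)>1/2$,
\[
\E\log|G+H-\alpha|\geq\E\log|G-\alpha|+\tfrac M2(2+|\alpha|)^{-3}.
\]
As $M$ is arbitrary, it is enough to show that, for an absolute constant $C$,
\[
\E\log|\varepsilon-\alpha|-\E\log|G-\alpha|\leq C(2+|\alpha|)^{-3}.
\]
For $|\alpha|\leq2$ this holds because $|G-\alpha|\geq|G-\re\alpha|$ and $G$ has a bounded density. For $|\alpha|>2$ the left side equals $\E\log|E_2(\varepsilon/\alpha)|-\E\log|E_2(G/\alpha)|$. The first term, and the contribution of $\{|G|\leq|\alpha|/2\}$ to the second, are $O(|\alpha|^{-3})$. The complementary event has probability at most $2e^{-|\alpha|^2/8}$, and $\E\log^2|E_2(G/\alpha)|\leq C|\alpha|^2$ because $G$ has a bounded density and finite moments. The Cauchy--Schwarz inequality completes the proof.
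\end{proof}

One heavy vector dominates the splits in all directions at once.

\begin{lemma}\label{lem:vector}
Let $H$ be a heavy vector in $\C^N$, let $D\in\C^N$ with $|D|\leq r$, and let $\xi$ satisfy \eqref{eq:xi}. Then $rH\succeq\xi D$.
\end{lemma}

\begin{proof}
The vector $rZ$ has the law of $Z_0D+Z'$, where $Z_0$ is a standard complex Gaussian scalar and $Z'$ is an independent copy of $(r^2\mathrm{Id}-DD^*)^{1/2}Z$. Given $(S,Z_0)$, the vector $\sigma\sqrt SZ'$ is circular. Hence $rH\succeq\sigma\sqrt SZ_0D$, and Lemma \ref{lem:scalar}(a) gives $\sigma\sqrt SZ_0D\succeq\xi D$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:compare}}

Adding circular noise increases $\E\log|F|$. The next lemma limits this increase when the starting point is a real Gaussian vector.

\begin{lemma}\label{lem:rotation}
Let $F$, $m$ and $G$ be as in Proposition \ref{prop:compare}, and let $\Theta_1,\dots,\Theta_N\geq0$ be constants. Put $\eta_k=m_k+G_k+\sqrt{\Theta_k}Z_k$, where $Z$ is a standard complex Gaussian vector independent of $G$. Then
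\[
\E\log|F(m+G)|\geq9\,\E\log|F(\eta)|-8\Big[b_0+\kappa|m|^2+5\kappa\sum_k(1+\Theta_k)^{9/8}\Big].
\]
\end{lemma}

\begin{proof}
Define $\omega_k\geq0$ by $\sinh\omega_k=\sqrt{\Theta_k}$, and let $G'$ be an independent copy of $G$. For $t\in\C$ set
\[
G_k(t):=\cos(\omega_kt)G_k+\sin(\omega_kt)G_k',\qquad\Phi(t):=\E\log|F(m+G(t))|.
\]
The integrand is the logarithm of the modulus of an entire function of $t$. Locally uniformly in $t$, it is at most $C(1+|G|^2+|G'|^2)$. Fatou's lemma shows that $\Phi$ is upper semicontinuous, and Fubini's theorem gives the sub-mean value inequality. So $\Phi$ is subharmonic or identically $-\infty$.

Adding a real number to $t$ amounts to rotating each pair $(G_k,G_k')$, which does not change their joint law. Hence $\Phi(t)$ depends only on $\im t$. A subharmonic function of $\im t$ alone is convex in that variable. In either case, therefore,
\begin{equation}\label{eq:convex}
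\Phi(\ii)\leq\tfrac19\Phi(0)+\tfrac89\Phi(9\ii/8).
\end{equation}
For real $\tau$ we have $G_k(\ii\tau)=\cosh(\omega_k\tau)G_k+\ii\sinh(\omega_k\tau)G_k'$. At $\tau=1$ the real and imaginary parts are independent with variances $1+\Theta_k$ and $\Theta_k$, so $\Phi(\ii)=\E\log|F(\eta)|$. At $\tau=9/8$,
\[
\E|G_k(9\ii/8)|^2=\cosh(9\omega_k/4)\leq(2\cosh\omega_k)^{9/4}\leq5(1+\Theta_k)^{9/8}.
\]
The growth bound on $F$ shows that $\Phi(9\ii/8)$ is at most the bracket in the statement. Since $\Phi(0)=\E\log|F(m+G)|$, the claim follows from \eqref{eq:convex}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
Number the splits $q=1,\dots,3J$, so that split $q$ acts on the block with index $j(q):=\lceil q/3\rceil$. Let $y^{(0)}=m+\varepsilon$, and let $y^{(q)}$ be the point reached after $q$ splits. Let $H^0$ be a vector whose $N$ coordinates are independent heavy scalars. For $q\geq1$, let $H^q$ be a heavy vector on the coordinates in $I_{j(q)}$, extended by zero. Take $G,H^0,\dots,H^{3J}$ independent of each other, of $\varepsilon$ and of the splits. Define
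\[
\Xi_q:=\sum_{p>q}r_{j(p)}H^p,\qquad\eta:=m+G+H^0+\Xi_0 .
\]

Applying Lemma \ref{lem:scalar}(b) to one coordinate at a time gives $\eta\succeq y^{(0)}+\Xi_0$. Next, condition on $\varepsilon$ and on the first $q-1$ outcomes. This fixes $y^{(q-1)}$ and the choice of split $q$, and it does not affect the heavy vectors. Lemma \ref{lem:vector} then gives $y^{(q-1)}+\Xi_{q-1}\succeq y^{(q)}+\Xi_q$. By transitivity,
\begin{equation}\label{eq:chain}
\E\log|F(\eta)|\geq\E\log|F(y^*)|.
\end{equation}

Conditionally on all the scalars $S$ that enter the heavy vectors, $\eta$ has the law considered in Lemma \ref{lem:rotation}. For $k\in I_j$, the corresponding $\Theta_k$ has the form $\sigma^2[S+r_j^2(S'+S''+S''')]$, with four copies of $S$. So $\E(1+\Theta_k)^{9/8}\leq Cr_j^{9/4}$ for an absolute constant $C$. Apply Lemma \ref{lem:rotation} conditionally, take expectations, and use \eqref{eq:chain}.
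\end{proof}

\subsection{Proof of Proposition \ref{prop:steer}}

In this subsection \ref{B1} and \ref{B3} are in force, and $T:=A(0)$. Thus $\ell T=\ell$ and $\|T^kv\|\geq|\ell v|$. The next lemma is the only place where compactness enters the proof of Theorem \ref{thm:abstract}(a).

\begin{lemma}\label{lem:recover}
For every $M>0$ there are a finite set $\mathcal{U}$ of words, a constant $c_1>0$ and an integer $k_0$ such that, whenever $k\geq k_0$ and $\Delta(v)\leq Mk$,
\[
\max_{p\in\mathcal{U}}|\ell A(p)T^kv|\geq c_1\|T^kv\|.
\]
\end{lemma}

\begin{proof}
Fix $0<\varrho<e^{-M}$. Let $P$ be the Riesz projection of $T$ for the eigenvalues of modulus at least $\varrho$. It has finite rank, and $\|T^k(\mathrm{Id}-P)\|\leq C\varrho^k$. The unit sphere of the range of $P$ is compact. So by \ref{B3} there are a finite set $\mathcal{U}$ and $c_1>0$ such that $\max_{p\in\mathcal{U}}|\ell A(p)v'|\geq2c_1\|v'\|$ for all $v'$ in that range.

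If $\Delta(v)\leq Mk$, then $\|T^kv\|\geq|\ell v|\geq e^{-Mk}\|v\|$. The unit vector $\bar v=T^kv/\|T^kv\|$ therefore satisfies $\|\bar v-P\bar v\|\leq\tau_k:=C(\varrho e^M)^k$. It follows that
\[
\max_{p\in\mathcal{U}}|\ell A(p)\bar v|\geq2c_1(1-\tau_k)-\tau_k\max_{p\in\mathcal{U}}\|A(p)\|,
\]
which is at least $c_1$ for all large $k$.
\end{proof}

A good word can pass its lower bound to every outcome of a suitable split of another word. Put $B:=\kappa(1+196K)$.

\begin{lemma}\label{lem:five}
Let $y,p$ be words of the same length, at most $L$, with $|y|,|p|\leq2\sqrt{KL}$, and let $v\neq0$. There is a split of $y$ of size at most $16\sqrt{KL}$ all of whose values $z$ satisfy
\[
\|A(z)\|\leq e^{BL},\qquad\frac{|\ell A(z)v|}{\|v\|}\geq e^{-4BL}\Big(\frac{|\ell A(p)v|}{\|v\|}\Big)^5.
\]
\end{lemma}

\begin{proof}
Let $z(\zeta):=p+3\zeta(y-p)$ and $\varphi(\zeta):=\ell A(z(\zeta))v/\|v\|$. For $|\zeta|\leq1$ we have $|z(\zeta)|\leq14\sqrt{KL}$, so $|\varphi(\zeta)|\leq\|A(z(\zeta))\|\leq e^{BL}$. Apply the maximum principle to $\zeta\mapsto\prod_{j=0}^4\varphi(\zeta e^{2\pi\ii j/5})$. It yields five equally spaced points $\zeta_0,\dots,\zeta_4$ on the unit circle with $\prod_j|\varphi(\zeta_j)|\geq|\varphi(0)|^5$. Consequently $|\varphi(\zeta_j)|\geq e^{-4BL}|\varphi(0)|^5$ for each $j$.

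Let $\zeta$ take the value $\zeta_j$ with probability
\[
\tfrac15\Big[1+2\re\Big(\frac{\zeta_j}{3}+\frac{\zeta_j^2}{9}\Big)\Big]\geq\frac1{45}.
\]
Since $\sum_j\zeta_j^k=0$ for $1\leq|k|\leq4$, these numbers sum to one, and $\E\zeta=1/3$, $\E\zeta^2=1/9$. Thus $\xi:=(3\zeta-1)/4$ satisfies \eqref{eq:xi}, and $z(\zeta)=y+4\xi(y-p)$ is the required split.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:steer}]
Set $C_1:=5(B+1)$ and $C_2:=8B+10C_1+5$. Apply Lemma \ref{lem:recover} with $M=4(5B+10C_1)$. Choose $L_*\geq4k_0$ so large that $c_1\geq e^{-L_*}$ and every $p\in\mathcal{U}$ has length at most $L_*/4$ and norm at most $\sqrt{KL_*}$.

\emph{First split.} Cut $y$ into quarters $(y^1,y^2,y^3,y^4)$, and let $\varpi=e^{2\pi\ii/3}$. Take $\xi$ uniform on the cube roots of unity, and $D=-(\varpi y^1,\varpi^2y^2,\varpi^3y^3,0)$. For $k\leq3$, this split multiplies the $k$th quarter by $1-\xi\varpi^k$. Exactly one of these three factors vanishes. Every outcome therefore has the form
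\[
(y^-,\underbrace{0,\dots,0}_{L/4},y^+),\qquad|y^-|,|y^+|\leq2\sqrt{KL},
\]
where $y^-$ may be empty and $y^+$ has length at least $L/4$.

\emph{Second split.} Split $y^-$ by Lemma \ref{lem:five}, using the vector $v$ and the word $p$ made of zeros. Then $\ell A(p)v=\ell v$. For each outcome $z^-$, the vector $v':=A(z^-)v$ satisfies
\begin{equation}\label{eq:second}
|\ell v'|\geq e^{-(4B+10C_1)L}\|v\|,\qquad\Delta(v')\leq(5B+10C_1)L=ML/4.
\end{equation}

\emph{Third split.} Let $v'':=T^{L/4}v'$. By Lemma \ref{lem:recover}, some $p\in\mathcal{U}$ has $|\ell A(p)v''|\geq e^{-L}\|v''\|$. Append zeros to $p$ until it has the length of $y^+$. This leaves $\ell A(p)$ unchanged, since $\ell T=\ell$. Split $y^+$ by Lemma \ref{lem:five}, using this word and the vector $v''$. For each outcome $z^+$, the word $y^*=(z^-,0,\dots,0,z^+)$ satisfies $A(y^*)v=A(z^+)v''$, and
\[
|\ell A(y^*)v|\geq e^{-(4B+5)L}\|v''\|,\qquad\|A(y^*)v\|\leq e^{BL}\|v''\|.
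\]
Hence $\Delta(A(y^*)v)\leq C_1L$. Finally, $\|v''\|\geq|\ell v'|$ and \eqref{eq:second} give $\|A(y^*)v\|\geq e^{-C_2L}\|v\|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:abstract}}

\begin{proof}[Proof of (a)]
\emph{Reduction to \ref{B3}.} Let $r$ be the length of $u$. Regard words of length $r$ as letters in $\C^{dr}$, and set
\[
\tilde A(y):=\theta^{-1}A(u+y),\qquad\tilde m_k:=(m_{kr},\dots,m_{kr+r-1})-u.
\]
Then $\tilde A$ satisfies \ref{B1} and $\ell\tilde A(0)=\ell$. Condition \ref{B2} holds for $\tilde m$ with the constant $2Kr+2|u|^2$, for which $\tilde R_t\leq R_{rt}$. The product of the first $n$ new factors is $\theta^{-n}A(Y_{0:rn-1})$. So we may assume that $r=1$, $u=0$ and $\theta=1$.

Let $\B_0$ be the set of $v$ such that $\ell A(y)v=0$ for all words $y$, including the empty one. This is a closed subspace, invariant under every $A(y)$, on which $\ell$ vanishes. The induced operators on $\B/\B_0$ satisfy \ref{B1}, and passing to the quotient does not increase norms. After rescaling $\ell$, we may therefore assume \ref{B3}, with $\Delta(w)<\infty$.

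\emph{Choice of blocks.} Let $K$ be as in \ref{B2}, and apply Proposition \ref{prop:steer} with $K':=2K+2d$. Increase $L_*$ so that $L_*\geq4$ and $\Delta(w)\leq2C_1L_*$. Let $\hat R_t$ be the smallest power of two that is at least $\max(R_t,L_*)$. Starting from $t_0=L_0=0$, define
\[
L_j:=\max\big(\hat R_{t_{j-1}},L_{j-1}/2\big),\qquad t_j:=t_{j-1}+L_j.
\]
The $j$th block consists of the times $t_{j-1}\leq k<t_j$. Its length $L_j$ is a power of two with $L_j\geq L_*$ and $L_{j-1}\leq2L_j$, and the sum of $|m_k|^2$ over it is at most $KL_j$. From $L_j^3\leq\hat R_{t_{j-1}}^3+L_{j-1}^3/8$ and \ref{B2},
\begin{equation}\label{eq:blocks}
\sum_{j\leq J}L_j^3\leq\frac87\sum_{t<t_J}\hat R_t^3=O(t_J).
\end{equation}

\emph{Steering.} Fix $J$, put $n=t_J$, and let $F_n(y):=\ell A(y)w$ for words $y$ of length $n$. This is an entire function on $\C^{dn}$, and
\begin{equation}\label{eq:growth}
\log|F_n(y)|\leq\log\|w\|+\kappa n+\kappa|y|^2.
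\end{equation}
For any vector of signs $\varepsilon$, the $j$th block of $m_{0:n-1}+\varepsilon$ has squared norm at most $K'L_j$. Set $v_0=w$. For $j=1,\dots,J$, apply Proposition \ref{prop:steer} to this block and the vector $v_{j-1}$. Call the outcome $y_j^*$, and set $v_j=A(y_j^*)v_{j-1}$. The induction can continue because $\Delta(v_j)\leq C_1L_j\leq2C_1L_{j+1}$. Every value of $y^*=(y_1^*,\dots,y_J^*)$ then satisfies
\[
\log|F_n(y^*)|=\log\|v_J\|-\Delta(v_J)\geq\log\|w\|-(C_1+C_2)n.
\]

\emph{Conclusion.} Apply Proposition \ref{prop:compare} with $|I_j|=dL_j$ and $r_j=16\sqrt{K'L_j}$. We have $|m_{0:n-1}|^2\leq Kn$, and $\sum_j|I_j|r_j^{9/4}\leq C\sum_jL_j^{17/8}=O(n)$ by \eqref{eq:blocks}. Hence there is a constant $C$, independent of $J$, such that
\[
\E\log|F_n(Y_{0:n-1})|\geq-Cn,\qquad n\in\{t_1,t_2,\dots\}.
\]
By \eqref{eq:growth}, the random variables
\[
\Lambda_n:=\log\|w\|+\kappa n+\kappa|Y_{0:n-1}|^2-\log|F_n(Y_{0:n-1})|
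\]
are nonnegative, and $\E\Lambda_n\leq Cn$ along the sequence $(t_J)$. Fatou's lemma gives $\liminf_n\Lambda_n/n<\infty$ almost surely. Since $\log\|A(Y_{0:n-1})w\|\geq\log\|w\|-\Lambda_n$, part (a) follows.
\end{proof}

\begin{proof}[Proof of (b)]
We use a case of the generalised Berger--Wang formula, due to \citet{ST}; see also \citet[Theorem 1.3]{Morris}. It states that if $\mathsf{A}$ is a nonempty precompact set of compact operators on a Banach space, and all finite products of its elements have spectral radius zero, then
\[
\sup\big\{\|T_n\cdots T_1\|^{1/n}:T_1,\dots,T_n\in\mathsf{A}\big\}\to0.
\]
By \ref{B1}, the map $y\mapsto e^{-2\kappa(1+|y|^2)}A(y)$ is continuous on $\R^d$ and vanishes at infinity. Its range is therefore such a set. It follows that
\[
\frac1n\log\|A(y_{0:n-1})\|-\frac{2\kappa}n\sum_{k<n}(1+|y_k|^2)\to-\infty,
\]
which proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:filter}}

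Conditions \ref{E1}--\ref{E3} are assumed throughout this subsection.

\begin{lemma}\label{lem:tame}
The sequence $m_k=h(X_k)/\beta$ satisfies \ref{B2}, $\P$-a.s.
\end{lemma}

\begin{proof}
Let $\varphi=|h|^2/\beta^2$, and choose $c'$ so that $\varphi\leq CV'$ with $V'(x)=e^{c'|x|}$. The signal is irreducible and aperiodic, bounded sets are small, and \eqref{eq:drift} holds for every value of $c$. So $\pi$ has all exponential moments, and $|f^k\varphi-\pi(\varphi)|\leq C\varrho^kV'$ for some $\varrho<1$ \citep[Theorem 16.0.1]{MT}. The function $\hat\varphi:=\sum_{k\geq0}(f^k\varphi-\pi(\varphi))$ thus has all moments under $\pi$, and
\[
\sum_{k<L}\big[\varphi(X_k)-\pi(\varphi)\big]=\hat\varphi(X_0)-\hat\varphi(X_L)+\sum_{k=1}^L\big[\hat\varphi(X_k)-f\hat\varphi(X_{k-1})\big].
\]
The last sum is a martingale with stationary increments. By Burkholder's inequality, the tenth moment of the left side is $O(L^5)$. With $K=\pi(\varphi)+1$ we obtain $\P(\sum_{k<L}|m_k|^2>KL)=O(L^{-5})$. Summing over $L\geq R$ gives $\P(R_0>R)=O(R^{-4})$, so $\E R_0^3<\infty$. The sequence $(R_t)$ is stationary, and Birkhoff's theorem gives \ref{B2}.
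\end{proof}

For $j\in\{1,2\}$ and $w\in\B_j$, let $w_n:=A_j(Y_{0:n-1})w$. Let $\hat w_n$ be the measure obtained by multiplying $w_n$ by $g(\cdot,Y_n)$ in each of its $j$ variables.

\begin{lemma}\label{lem:norms}
$\P$-a.s., for every $w\in\B_j$, the four sequences
\[
\tfrac1n\log\|w_n\|_V,\qquad\tfrac1n\log\|w_n\|_{\tv},\qquad\tfrac1n\log\|\hat w_n\|_V,\qquad\tfrac1n\log\|\hat w_n\|_{\tv}
\]
have a common limit $\chi(w)\in[-\infty,\infty)$. Moreover $\chi(\lambda)>-\infty$ for $\lambda\in\PV$.
\end{lemma}

\begin{proof}
We use the multiplicative ergodic theorem in the following form \citep[Theorem 1.3]{Blumenthal}. If $A$ is a bounded, norm-continuous map from $\R^d$ to the compact operators on a Banach space, and $Y$ is stationary and ergodic, then almost surely $n^{-1}\log\|A(Y_{0:n-1})w\|$ converges in $[-\infty,\infty)$ for every $w$. By Lemma \ref{lem:instance}, and because $g\leq1$ for real $y$, the first sequence has a limit $\chi=\chi(w)$.

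In either norm, $\|w_{n+1}\|\leq C\|\hat w_n\|\leq C\|w_n\|$. Also $\|\cdot\|_{\tv}\leq\|\cdot\|_V$. It thus remains to show that $\liminf_nn^{-1}\log\|w_n\|_{\tv}\geq\chi$ when $\chi$ is finite.

Choose $\tau\in(0,1/2)$ with $\log\tau<\chi$. By \eqref{eq:drift} there is a constant $C_\tau$ such that $fV\leq\tau V+C_\tau$ and $fV\otimes fV\leq\tau V\otimes V+C_\tau$. Hence $\|w_{n+1}\|_V\leq\tau\|w_n\|_V+C_\tau\|w_n\|_{\tv}$. As $\|w_n\|_{\tv}$ is nonincreasing, iteration gives
\[
\|w_{n+k}\|_V\leq\tau^k\|w_n\|_V+2C_\tau\|w_n\|_{\tv}.
\]
Take $k=\lfloor sn\rfloor$ with $s>0$. The left side is $e^{(1+s)\chi n+o(n)}$. The first term on the right is $e^{(\chi+s\log\tau)n+o(n)}$, which is negligible in comparison. So $\liminf_nn^{-1}\log\|w_n\|_{\tv}\geq(1+s)\chi$, and we let $s\to0$.

For the last claim, let $\X_1$ be the unit ball. Keeping only the paths that lie in $\X_1$ at times $1,\dots,n$ gives
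\[
\hat\lambda_n(\X)\geq\lambda Q^{Y_0}(\X_1)\prod_{k=1}^ne^{-C(1+|Y_k|^2)}.
\]
The first factor is positive and $\E|Y_0|^2<\infty$, so Birkhoff's theorem gives $\chi(\lambda)>-\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:filter}]
For $\Pi,\tilde\Pi\in\PV$, the measure
\[
\Pi\wedge\tilde\Pi=(\Pi-\tilde\Pi)\otimes\tilde\Pi-\tilde\Pi\otimes(\Pi-\tilde\Pi)
\]
has first marginal $\Pi-\tilde\Pi$. Since $V\geq1$,
\[
\tfrac12\|\Pi\wedge\tilde\Pi\|_{\tv}\leq\|\Pi-\tilde\Pi\|_{\tv}\leq\|\Pi-\tilde\Pi\|_V\leq\|\Pi\wedge\tilde\Pi\|_V .
\]
The filter $\Pi_n^\lambda$ is $\hat\lambda_n$ divided by its mass, and likewise for $\tilde\lambda$. With $w=\lambda\wedge\tilde\lambda$, the measure $\Pi_n^\lambda\wedge\Pi_n^{\tilde\lambda}$ is $\hat w_n$ divided by the product of the two masses. By Lemma \ref{lem:norms}, both limits in the theorem exist and equal
\begin{equation}\label{eq:Gamma}
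\Gamma(\lambda,\tilde\lambda)=\chi(\lambda\wedge\tilde\lambda)-\chi(\lambda)-\chi(\tilde\lambda),
\end{equation}
where the last two terms are finite. By \eqref{eq:GW}, $\Gamma(\lambda,\tilde\lambda)<0$.

(a) By Lemma \ref{lem:instance} there are a nonempty real word $u$, a number $\theta\neq0$ and a nonzero $\ell\in\B_2^*$ with $\ell A_2(u)=\theta\ell$. Define
\[
\mathcal{O}:=\{(\lambda,\tilde\lambda)\in\PV\times\PV:\ \ell(\lambda\wedge\tilde\lambda)\neq0\}.
\]
This set is open. It is nonempty because $\PV$ spans $\MV$, so that the measures $\lambda\wedge\tilde\lambda$ span a dense subspace of $\B_2$. Along the segment from any pair to a pair in $\mathcal{O}$, the quantity $\ell(\lambda\wedge\tilde\lambda)$ is a nonzero polynomial in the parameter. Hence $\mathcal{O}$ is dense.

Let $(\lambda,\tilde\lambda)\in\mathcal{O}$ and condition on the signal $X$. Then $Y_k/\beta=m_k+W_k$, where the $W_k$ are independent standard Gaussian vectors and $(m_k)$ satisfies \ref{B2} by Lemma \ref{lem:tame}. Theorem \ref{thm:abstract}(a), applied to $y\mapsto A_2(\beta y)$ and the word $u/\beta$, shows that $\chi(\lambda\wedge\tilde\lambda)>-\infty$ almost surely. By \eqref{eq:Gamma}, $\Gamma(\lambda,\tilde\lambda)>-\infty$.

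(b) By Birkhoff's theorem, $\sum_{k<n}|Y_k|^2=O(n)$ almost surely. Lemma \ref{lem:instance} and Theorem \ref{thm:abstract}(b) give $\chi(\lambda\wedge\tilde\lambda)=-\infty$, and \eqref{eq:Gamma} completes the proof.
\end{proof}

\end{document}
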